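# When Can Instruments Be Learned by Minimizing Variance?

Claude

*Autonomous unpublished manuscript*

One way to learn instruments for a conditional moment model is to search for the instrument whose GMM estimate has the smallest estimated variance. We determine when this search aims at the true parameter. Take a scalar residual that does not involve the instruments, is real-analytic in two or more parameters, and is nondegenerate. The search aims at the truth under every identified distribution if and only if the model is linear IV, up to reparameterization and rescaling. The same condition is necessary and sufficient for the optimal instruments always to identify the parameter, and for the rank condition always to imply global identification. When the residual is monotone in a continuous outcome and a crossing condition holds, the search prefers a false value on a set of distributions that is open and dense in total variation. We verify this condition for nonlinear IV regression, the consumption Euler equation and one-product random-coefficients logit demand. Finally, for a fixed dictionary of instruments and starting standard errors of smaller order than $n^{-1/4}$, descent to a local minimum is efficient for that dictionary if it starts within $n^{-1/4}$ of the truth. From any other such start, it can reach root-$n$ standard errors only at an inconsistent estimate.

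*Key words:* Optimal Instruments, Machine Learning, Nonlinear GMM, Global Identification

## 1. Introduction

A conditional moment restriction makes every function of the exogenous variables a valid instrument. The best function is known (Chamberlain (1987)), but it depends on the parameter being estimated. Researchers therefore need good instruments in order to construct good instruments.

Singh, Hosanagar and Gandhi (2020), henceforth SHG, propose a way out of this circle. They let a machine learning method generate the instrument, solve for the GMM estimate that it implies, and train the method to minimize the sandwich variance at that estimate. The procedure needs no pilot estimator and is intended for arbitrary nonlinear models. Its asymptotic theory assumes that the learned instrument converges to one that identifies the parameter and, for efficiency, to the optimal one. Whether the training criterion leads to such a limit is left open.

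An example shows what can go wrong. Let $y=\theta x+\theta^2z+e$ with $\theta_0=0$, where $z=\pm1$ with equal probability and $x=1+v$. The errors $(e,v)$ are jointly standard normal with correlation $\omega$ and are independent of $z$. The optimal instrument is a constant. Its moment condition has the single root $0$, with asymptotic variance $1$. The valid instrument $1\{z=-1\}$ has a second root at $\theta=1$, where the sandwich variance is $4(1-\omega)$. If $\omega>3/4$, the criterion prefers this false root to the optimal instrument.

Our main result shows that no nonlinear model in a broad class escapes this problem. Consider a nondegenerate scalar residual that does not involve the instruments and is analytic in at least two parameters. Theorem 1 shows that each of the following properties holds for all distributions in the model exactly when the model is linear:

- minimizing the variance selects the true parameter;
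- the optimal instruments have no false root;
- the rank condition implies global identification.

That linear IV has the last two properties is a textbook fact. To our knowledge, the converses are new. They cover the trace, the determinant and every other continuous, monotone and homogeneous measure of variance.

The distributions constructed for Theorem 1 are close to unidentified ones. Theorem 2 shows that this is not essential. Under a crossing condition, and with a continuous outcome, the criterion fails on an open and dense set of distributions. However strongly a distribution identifies the parameter, the criterion fails at distributions arbitrarily close to it.

We then study local descent, which is what is run in practice. For a fixed dictionary of instruments, a ridge in the sample criterion separates the true root from the false ones. Theorem 3 describes descent on each side of the ridge, and Theorem 4 gives the limiting distribution of its height.

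## 2. Related Literature

Newey (1990) estimates optimal instruments nonparametrically from a preliminary estimate of the parameter. Belloni et al. (2012) and Chen et al. (2021) use machine learning for this purpose in linear models, and Yu (2026) is a recent study of inference with learned instruments. Hall et al. (2007) and Donald et al. (2009) select moments by estimated precision, taking identification as given. Young and Shah (2024) minimize a sandwich variance by boosting in a partially linear model. The distinctive feature of SHG is that the model is nonlinear and the parameter moves with the instrument during training.

The closest earlier work is Domínguez and Lobato (2004). They give examples in which a conditional restriction identifies the parameter but the optimal instruments do not. Their estimator avoids the problem by using a continuum of moments, as do those of Lavergne and Patilea (2013), Bennett and Kallus (2023) and Li et al. (2026). We show that such examples exist in every nonlinear model satisfying Assumption 1. The failure of variance minimization is a separate phenomenon, since the optimal instrument in our opening example does identify the parameter. Rothenberg (1971) and Komunjer (2012) give sufficient conditions for global identification, and Small et al. (2000) survey ways to choose among multiple roots. Our topological notion of typical failure follows Freedman (1965).

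The rate $n^{-1/4}$ is familiar from models in which the rank condition fails or nearly fails (Sargan (1983), Antoine and Renault (2012)). Here it appears in a strongly identified model, because the search can pass through weak instruments. The curvature that determines the ridge is the intrinsic curvature of Bates and Watts (1980), which Andrews and Mikusheva (2016) use for robust testing. Lemma 1 rests on the decomposition of the GMM objective into a score part and an overidentification part, as in Kleibergen (2005).

## 3. Learning Instruments by Minimizing Variance

The model variables $X$ and the instruments $Z$ take values in Euclidean sets $\mathcal X$ and $\mathcal Z$. The parameter space $\Theta\subset\mathbb R^k$ is compact and convex with nonempty interior. As in SHG, the residual $\xi_\theta=\xi(x,z;\theta)$ is scalar. We assume that it and its first three derivatives in $\theta$ are jointly continuous, and we write $F(x,z)$ for the largest of their norms over $\Theta$. Define

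$$m(z,\theta)=\mathbb E[\xi_\theta|Z=z],\qquad g(z,\theta)=\mathbb E[\nabla\xi_\theta|Z=z],\qquad s(z,\theta)=\mathbb E[\xi_\theta^2|Z=z],$$

and $\Gamma(\theta)=\mathbb E[gg'/s]$.

A law of $(X,Z)$ is *locally identified* at an interior point $\theta_0$ if, for some $L<\infty$ and almost surely,

$$m(Z,\theta_0)=0,\qquad s(Z,\theta_0)\ge 1/L,\qquad \mathbb E[F^4|Z]\le L,\tag{1}$$

and the rank condition $\Gamma_0=\Gamma(\theta_0)\succ0$ holds. The law is *identified* if, in addition, no other $\theta\in\Theta$ has $m(Z,\theta)=0$ almost surely. The optimal instrument is $h^*=g(\cdot,\theta_0)/s(\cdot,\theta_0)$, and the efficiency bound is $\Gamma_0^{-1}$.

### 3.1. The Criterion

Let $h:\mathcal Z\to\mathbb R^k$ be square integrable. We call $(h,\theta)$ a *regular pair* if $\mathbb E[h\xi_\theta]=0$ and $G=\mathbb E[h\nabla\xi_\theta']$ is invertible. The pair is *false* if $\theta\ne\theta_0$. Its sandwich variance is

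$$V(h,\theta)=G^{-1}\,\mathbb E[hh'\xi_\theta^2]\,(G')^{-1}.$$

A *criterion* is a continuous function $C(\theta,V)$ that is nondecreasing in $V$ in the positive semidefinite order, homogeneous of degree one in $V$, and positive when $V\succ0$. Examples are $\operatorname{tr}V$, $(\det V)^{1/k}$ and the largest eigenvalue, each computed in any smooth parameterization. We study the problem

$$\text{minimize } C(\theta,V(h,\theta))\text{ over regular pairs }(h,\theta).\tag{2}$$

With the trace, this is the population version of program (4) in SHG. Allowing more than $k$ instruments and a positive definite weight matrix $W$ changes nothing. The population GMM objective vanishes at $\theta_0$, so all of its minimizers are roots, and the sandwich at a root equals that of the $k$ instruments $G'Wh$.

Every regular pair at $\theta_0$ has $V\succeq\Gamma_0^{-1}$. We say that $C$ *fails* at a law if some false regular pair has $C(\theta,V)<C(\theta_0,\Gamma_0^{-1})$. That pair then beats every pair at the truth.

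### 3.2. The Variance at a False Root

The minimization over $h$ has a closed form. Proofs are collected in the Appendix.

**LEMMA 1.** *Let (1) hold. Fix $\theta$ such that $s(\cdot,\theta)$ is bounded away from zero and $\Gamma=\Gamma(\theta)\succ0$. Put*

$$d=\Gamma^{-1}\mathbb E[gm/s],\qquad \rho^2=\mathbb E[(m-g'd)^2/s].$$

*If $\rho>0$, there are regular pairs at $\theta$, and their least variance is*

$$\Gamma^{-1}+dd'/\rho^2.\tag{3}$$

*If $\rho=0$, there are regular pairs at $\theta$ only when $d=0$, and their least variance is then $\Gamma^{-1}$.*

The vector $-d$ is the Gauss–Newton step, and $\rho^2$ is the population overidentification statistic. This statistic appears in the denominator of (3). Holding $d$ and $\Gamma$ fixed, stronger evidence against $\theta$ makes the criterion more favorable to it.

SHG also propose a lazy algorithm, which alternates between improving $h$ at a fixed $\theta$ and taking Gauss–Newton steps. With an exact instrument step and one Gauss–Newton step per round, its population version is the *alternating iteration* $\theta\mapsto\theta-d(\theta)$.

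## 4. A Characterization of Linear IV

We call the model *linear* if $\xi_\theta=\phi(\theta)'\psi$ for a vector $\psi$ of $k+1$ functions of the data. Wherever the first coordinate $\phi_1$ is nonzero, this says that

$$\xi_\theta=\phi_1(\theta)\,\{\tilde y-\tilde x'\beta(\theta)\}$$

for fixed transformations $\tilde y$ and $\tilde x\in\mathbb R^k$ of the data.

**ASSUMPTION 1.**

1. *$k\ge2$, the residual does not depend on $z$, and it is real-analytic in $\theta$ on a neighborhood of $\Theta$.*
2. *For every $\theta\in\Theta$, $\xi_\theta$ takes both signs, and $\xi_\theta,\partial_1\xi_\theta,\dots,\partial_k\xi_\theta$ are linearly independent functions.*
3. *If $\theta\ne\theta'$, then $\xi_\theta$ and $\xi_{\theta'}$ are not proportional.*

Parts 2 and 3 are what we mean by nondegenerate. An interior parameter value that violates either one is identified under no law. Fix any probability measure $\nu$ with full support on $\mathcal X$ and $\int F^4d\nu<\infty$.

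**THEOREM 1.** *Let Assumption 1 hold.*

*(i) Suppose the model is linear. Under every locally identified law, $\theta_0$ is the only root of any instrument that belongs to a regular pair. Hence the law is identified, $h^*$ has no false root, and no criterion fails.*

*(ii) Suppose the model is not linear. Then each of the following exists:*

1. *a locally identified law that is not identified;*
2. *an identified law under which $h^*$ has a false regular root and the alternating iteration has a locally attracting false fixed point;*
3. *for every criterion $C$, an identified law at which $C$ fails.*

*In each of these laws $Z$ takes finitely many values, and the conditional densities of $X$ with respect to $\nu$ are bounded above and away from zero.*

The proof first finds laws under which two parameter values both satisfy the conditional restriction and the rank condition. It then shows that no criterion can tie the two values under all such laws. Finally, it adds instrument values that refute whichever value the criterion prefers. The learned instrument is free to ignore this new evidence.

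The requirement $k\ge2$ cannot be dropped. The residual $y-e^{\theta x}$ with $x>0$ is nonlinear, but it is strictly monotone in $\theta$, so the conditional restriction never has two solutions.

Failure in the population carries over to samples. A *regular sample pair* and its variance $\hat V$ are defined as in Section 3.1, with averages over $n$ i.i.d. observations in place of expectations.

**COROLLARY 1.** *Suppose $C$ fails at a locally identified law through a pair $(h_1,\theta_1)$ with $\theta_1$ interior. Let the instruments be $\eta'b(z)$, where $b$ is a fixed bounded dictionary with $\mathbb E[bb']\succ0$ whose span contains the coordinates of $h_1$. Then there is $\epsilon>0$ such that, with probability tending to one, every regular sample pair whose criterion is within $\epsilon$ of the infimum has $|\theta-\theta_0|>\epsilon$.*

The corollary applies to each training fold, so sample splitting does not change what is learned. The true value remains a population root of the learned instrument, but training selects a different root.

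## 5. Generic Failure in Nonlinear Models

We now allow the residual to depend on $z$, so that exogenous controls are included. Assumption 1 is no longer imposed.

Call an interior point $\theta_1\ne\theta_0$ a *rival* of $\theta_0$ if there are points $z_1,\dots,z_k$, not necessarily distinct, and finitely supported laws $\mu_1,\dots,\mu_k$ on $\mathcal X$ with the following properties when $X\sim\mu_j$ and $z=z_j$:

- $\xi_{\theta_1}=0$ with probability one;
- $\xi_{\theta_0}$ has mean zero and positive variance;
- the $k$ vectors $\mathbb E_{\mu_j}\nabla\xi_{\theta_1}$ are linearly independent.

The next lemma shows that this is a crossing condition.

**LEMMA 2.** *Suppose the residual does not depend on $z$, and let $\theta_1$ be interior. If, on the set $\{x:\xi_{\theta_1}(x)=0\}$, the function $\xi_{\theta_0}$ takes both signs and $\xi_{\theta_0},\partial_1\xi_{\theta_1},\dots,\partial_k\xi_{\theta_1}$ are linearly independent, then $\theta_1$ is a rival of $\theta_0$.*

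**ASSUMPTION 2.** *$\mathcal X$ is open, and the residual is strictly monotone in the first coordinate of $x$. The probability measures $\nu$ on $\mathcal X$ and $\lambda$ on $\mathcal Z$ have full support, and $\lambda$ has no atoms.*

Let $\mathcal M_L$ be the set of laws that are identified at $\theta_0$, satisfy (1) with the constant $L$, have $Z\sim\lambda$, and have a density with respect to $\nu\otimes\lambda$. We give $\mathcal M_L$ the total variation metric.

**THEOREM 2.** *Let Assumption 2 hold and let $\theta_1$ be a rival of $\theta_0$. For all sufficiently large $L$ and every $\epsilon>0$, the laws that admit a regular pair $(h,\theta)$ with $h$ bounded, $\theta$ interior,*

$$|\theta-\theta_1|<\epsilon\qquad\text{and}\qquad\operatorname{tr}V(h,\theta)<\epsilon$$

*form an open and dense subset of $\mathcal M_L$. In particular, every criterion fails on an open and dense subset of $\mathcal M_L$.*

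The proof inserts a small subpopulation in which $\theta_1$ fits almost exactly, while the moment restriction at $\theta_0$ still holds. An instrument concentrated on that subpopulation has a tiny sandwich variance. In a linear model such a subpopulation is harmless, because an instrument with two roots has a singular Jacobian.

Three standard models have rivals.

### 5.1. Nonlinear IV Regression

Let $\xi=y-f_\beta(x)-w'\gamma$, where $y$ ranges over $\mathbb R$. The controls $w$, if any, are coordinates of $z$ whose support is not contained in an affine hyperplane.

**LEMMA 3.** *Suppose $\beta$ has dimension $l\ge2$, $f_\beta$ is analytic in $\beta$, and its $l$ partial derivatives at $\beta_0$ are linearly independent. Then either every $f_\beta-f_{\beta_0}$ lies in the span of these derivatives, so that the model is linear, or $\theta_0$ has a rival.*

### 5.2. The Consumption Euler Equation

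In Hansen and Singleton (1982), $\xi=\beta Rc^{-\gamma}-1$, where $\beta>0$ and the return $R$ and consumption growth $c$ range over $(0,\infty)$. On the set $\xi_{\theta_1}=0$,

$$\xi_{\theta_0}=(\beta_0/\beta_1)\,c^{\gamma_1-\gamma_0}-1,\qquad\nabla\xi_{\theta_1}=(1/\beta_1,\,-\log c)'.$$

By Lemma 2, every interior $\theta_1$ with $\gamma_1\ne\gamma_0$ is a rival.

### 5.3. Random-Coefficients Logit Demand

Consider the model of Berry et al. (1995) with one inside good. Its share at price $p>0$ is

$$y=\mathbb E_N\,\Lambda(\alpha-\beta p+\xi+\sigma Np),$$

where $\Lambda$ is the logistic distribution function and $N$ is standard normal. Inverting this equation defines the residual.

**LEMMA 4.** *If $\alpha_0,\beta_0,\sigma_0>0$, every interior point $(\alpha_0,\beta_0,\sigma_1)$ with $0<\sigma_1\ne\sigma_0$ is a rival.*

## 6. Gradient Descent

Gradient descent need not find the global minimum of (2), so we now ask what it does find.

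**ASSUMPTION 3.** *The observations are i.i.d. from a locally identified law. The instruments are $\eta'b(z)$ for a fixed bounded dictionary $b$ of dimension $J>k$, normalized so that $\mathbb E[bb'\xi_{\theta_0}^2]=I$. The matrix $D=\mathbb E[b\nabla\xi_{\theta_0}']$ has rank $k$.*

The efficient GMM variance for this dictionary is $(D'D)^{-1}$. It equals $\Gamma_0^{-1}$ when the dictionary spans $h^*$. Define

$$M=I-D(D'D)^{-1}D',\qquad H(u)=\mathbb E[b\;u'\nabla^2\xi_{\theta_0}u],\qquad q(u)=MH(u).$$

The quadratic map $q$ is the curvature of the moment function. It vanishes in a linear model.

Write $\hat{\mathcal L}=\operatorname{tr}\hat V$, so that reported standard errors have size $(\hat{\mathcal L}/n)^{1/2}$. A *descent path* is a continuous path of regular sample pairs along which $\hat{\mathcal L}$ does not increase. The gradient flow behind Algorithm 1 of SHG is one such path.

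**THEOREM 3.** *Under Assumption 3 there are constants $c,r_0>0$ such that the following hold for starting pairs with $\hat{\mathcal L}=o_p(\sqrt n)$.*

1. *If the starting value lies within $n^{-1/4}$ of $\theta_0$ and a descent path from it ends at a local minimizer $(\hat\eta,\hat\theta)$, then*
$$\sqrt n(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,(D'D)^{-1}),\qquad\hat V\xrightarrow{p}(D'D)^{-1}.$$
2. *If the starting value lies farther than $n^{-1/4}$ from $\theta_0$, then, with probability tending to one, every point of every descent path from it satisfies*
$$|\theta-\theta_0|\ge\min\{r_0,\;c\,\hat{\mathcal L}^{-1/2}\}.$$
3. *If $q$ is not identically zero, there are starting pairs of the second kind whose parameter values converge to $\theta_0$.*

Parts 2 and 3 apply to every law with nonzero curvature, including laws at which the global minimizer is correct. A start of the second kind may be consistent. If training then brings its standard errors down to order $n^{-1/2}$, the resulting estimate is inconsistent.

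The level $\sqrt n$ in Theorem 3 is the height of the ridge. Let $r_n\to0$ with $n^{1/4}r_n\to\infty$. Consider continuous paths of regular sample pairs that begin at $\theta=\theta_0$ and end on the sphere $|\theta-\theta_0|=r_n$. Let $B_n$ be the infimum, over these paths, of the largest value of $\hat{\mathcal L}$ on the path. Set $B_n=\infty$ if there is no such path.

**THEOREM 4.** *Under Assumption 3,*

$$\frac{\sqrt n}{B_n}\xrightarrow{d}\max_{|u|=1}\big\{|\zeta|\,|q(u)|-\zeta'q(u)\big\},\qquad\zeta\sim\mathcal N(0,M).$$

*The limit is almost surely positive if $q$ is not identically zero and $J\ge k+2$.*

## 7. Discussion and Conclusions

Under Assumption 1, minimizing the variance is a valid way of finding the parameter for all identified distributions only in the linear model. This does not contradict the asymptotic theorems of SHG, which assume that the learned instrument identifies the parameter. It shows that their criterion cannot supply that assumption. In a nonlinear model, the criterion is better used to refine an estimate obtained from moments known to identify the parameter. Formula (3) also suggests reporting an overidentification test based on instruments other than the learned ones.

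The results have limits. All of them concern a single smooth residual. Theorem 1 does not classify models that restrict the distribution further, for example by declaring some regressors exogenous. Theorem 2 is topological and does not measure how often failure occurs in applications. Its proof uses instruments concentrated on rare events, which a restrictive learner may exclude. Theorems 3 and 4 concern a fixed dictionary and continuous paths, and large discrete steps could cross the ridge in either direction.

## References

Andrews, I. and Mikusheva, A. (2016). A geometric approach to nonlinear econometric models. *Econometrica*, 84(3):1249–1264.

Antoine, B. and Renault, E. (2012). Efficient minimum distance estimation with multiple rates of convergence. *Journal of Econometrics*, 170(2):350–367.

Bates, D. M. and Watts, D. G. (1980). Relative curvature measures of nonlinearity. *Journal of the Royal Statistical Society B*, 42(1):1–25.

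Belloni, A., Chen, D., Chernozhukov, V., and Hansen, C. (2012). Sparse models and methods for optimal instruments with an application to eminent domain. *Econometrica*, 80(6):2369–2429.

Bennett, A. and Kallus, N. (2023). The variational method of moments. *Journal of the Royal Statistical Society B*, 85(3):810–841.

Berry, S., Levinsohn, J., and Pakes, A. (1995). Automobile prices in market equilibrium. *Econometrica*, 63(4):841–890.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics*, 34(3):305–334.

Chen, J., Chen, D. L., and Lewis, G. (2021). Mostly harmless machine learning: Learning optimal instruments in linear IV models. arXiv:2011.06158.

Domínguez, M. A. and Lobato, I. N. (2004). Consistent estimation of models defined by conditional moment restrictions. *Econometrica*, 72(5):1601–1615.

Donald, S. G., Imbens, G. W., and Newey, W. K. (2009). Choosing instrumental variables in conditional moment restriction models. *Journal of Econometrics*, 152(1):28–36.

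Freedman, D. A. (1965). On the asymptotic behavior of Bayes estimates in the discrete case II. *Annals of Mathematical Statistics*, 36(2):454–456.

Hall, A. R., Inoue, A., Jana, K., and Shin, C. (2007). Information in generalized method of moments estimation and entropy-based moment selection. *Journal of Econometrics*, 138(2):488–512.

Hansen, L. P. and Singleton, K. J. (1982). Generalized instrumental variables estimation of nonlinear rational expectations models. *Econometrica*, 50(5):1269–1286.

Kleibergen, F. (2005). Testing parameters in GMM without assuming that they are identified. *Econometrica*, 73(4):1103–1123.

Komunjer, I. (2012). Global identification in nonlinear models with moment restrictions. *Econometric Theory*, 28(4):719–729.

Lavergne, P. and Patilea, V. (2013). Smooth minimum distance estimation and testing with conditional estimating equations: Uniform in bandwidth theory. *Journal of Econometrics*, 177(1):47–59.

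Li, Y., Lu, H., and Song, X. (2026). Kernel minimum distance estimation and testing with conditional moment restrictions: A unified framework. arXiv:2607.16605.

Newey, W. K. (1990). Efficient instrumental variables estimation of nonlinear models. *Econometrica*, 58(4):809–837.

Rothenberg, T. J. (1971). Identification in parametric models. *Econometrica*, 39(3):577–591.

Sargan, J. D. (1983). Identification and lack of identification. *Econometrica*, 51(6):1605–1633.

Singh, A., Hosanagar, K., and Gandhi, A. (2020). Machine learning instrument variables for causal inference. Working paper, University of Pennsylvania.

Small, C. G., Wang, J., and Yang, Z. (2000). Eliminating multiple root problems in estimation. *Statistical Science*, 15(4):313–341.

Young, E. H. and Shah, R. D. (2024). Sandwich boosting for accurate estimation in partially linear models for grouped data. *Journal of the Royal Statistical Society B*, 86(5).

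Yu, F. (2026). Identification and inference with machine-learned instruments. arXiv:2607.17478.

## Appendices

## A. Technical Details

We repeatedly use the *persistence of regular roots*, a consequence of the inverse function theorem. Suppose that $C^1$ maps $\Psi_n:\Theta\to\mathbb R^k$ converge to $\Psi$ uniformly, together with their Jacobians. If $\Psi$ has an interior zero with invertible Jacobian, then $\Psi_n$ eventually has zeros with invertible Jacobians that converge to it.

### A.1. Proof of Lemma 1

Replacing $h$ by $G^{-1}h$ leaves $V$ unchanged, so we may require $G=I$. In $L^2$ put $a=h\sqrt s$, $\tilde g=g/\sqrt s$ and $r=(m-g'd)/\sqrt s$. Then $r$ is orthogonal to $\tilde g$ and has norm $\rho$. The constraints become

$$\mathbb E[a\tilde g']=I,\qquad\mathbb E[ar]=-d,$$

and $V=\mathbb E[aa']$.

If $\rho>0$, the constraints say that the projection of $a$ on the span of $\tilde g$ and $r$ is $\Gamma^{-1}\tilde g-d\,r/\rho^2$. This projection is feasible, and its second moment is (3). Any orthogonal remainder adds a positive semidefinite matrix. If $\rho=0$, the second constraint forces $d=0$, and the same argument gives $\Gamma^{-1}$. ■

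### A.2. Proof of Theorem 1

**Part (i).** Let $(h,\theta)$ be a regular pair and put $A=\mathbb E[h\psi']$, a $k\times(k+1)$ matrix. The derivatives of $\xi_\theta$ lie in the span of $\psi$, so the invertibility of $G$ forces $A$ to have rank $k$. Its kernel is therefore a line. This line contains $\phi(\theta_0)$ and also $\phi(\vartheta)$ for every root $\vartheta$ of $h$. By Assumption 1.3, $\vartheta=\theta_0$.

The pair $(h^*,\theta_0)$ is regular, and every solution of the conditional restriction is a root of $h^*$. The remaining claims follow.

**Part (ii).** For a bounded measurable function $p$ on $\mathcal X$, write $p(f)=\int fp\,d\nu$. Call $p$ *positive* if $\inf p>0$. This is an open condition in the supremum norm.

If $f_1,\dots,f_r$ are linearly independent, continuous and integrable, then $p\mapsto(p(f_1),\dots,p(f_r))$ is onto $\mathbb R^r$. Otherwise a nontrivial combination of the $f_i$ would vanish $\nu$-almost everywhere, and hence everywhere. We refer to this fact as *surjectivity*.

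*Step 1: Choosing two parameter values.* We find interior points $\theta_a,\theta_b$ with the following properties, where $\xi_a=\xi_{\theta_a}$ and $\xi_b=\xi_{\theta_b}$.

- (P1) For $i=a$ and for $i=b$, the $k+2$ functions $\xi_a,\xi_b,\partial_1\xi_i,\dots,\partial_k\xi_i$ are linearly independent.
- (P2) The functions $\xi_a,\xi_b,\xi_a^2,\xi_b^2$ are linearly independent.
- (P3) Some positive $p$ has $p(\xi_a)=p(\xi_b)=0$.

A list of $r$ functions is independent exactly when the determinant of their values at some $r$ points is nonzero. These determinants are analytic in $(\theta_a,\theta_b)$. So each independence property that holds for one interior pair holds on an open dense set of pairs. It is enough to show that each holds somewhere and that (P3) holds on a nonempty open set.

*Property (P1).* Suppose it fails for $i=a$ at all pairs, and fix $\theta_a$. By Assumption 1.2, every $\xi_b$ lies in the span of $\xi_a$ and its $k$ derivatives. By continuity this extends to the boundary of $\Theta$, so the model is linear, a contradiction. The case $i=b$ is symmetric.

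*Property (P2).* Since $\xi_\theta$ takes both signs, $\Pi_\theta=\operatorname{span}(\xi_\theta,\xi_\theta^2)$ is a plane. If (P2) always fails, any two of these planes share a nonzero vector.

By a classical fact of projective geometry, they then either lie in one three-dimensional space or all contain one line. To see this, take two distinct planes, meeting in a line $\ell$ and spanning a three-dimensional space $U$. A plane that does not contain $\ell$ meets the two in different lines, so it lies in $U$. If there is such a plane, then each plane containing $\ell$ meets it in a line other than $\ell$, and so also lies in $U$.

In the first case the residuals span at most $3\le k+1$ dimensions, and the model is linear.

In the second case a fixed $f\ne0$ satisfies $f=A(\theta)\xi_\theta+B(\theta)\xi_\theta^2$ for all interior $\theta$. The coefficients are smooth by Cramer's rule and do not both vanish. Put $t=(A^4+B^2)^{1/4}$, $\tilde A=A/t$ and $\tilde B=B/t^2$. Then

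$$f=\tilde A\,(t\xi_\theta)+\tilde B\,(t\xi_\theta)^2,\qquad\tilde A^4+\tilde B^2=1.$$

The map $\theta\mapsto(\tilde A,\tilde B)$ has rank at most one, and $k\ge2$. By the constant rank theorem, applied where the rank is largest, the map is constant along some nontrivial arc. Along that arc and for each $x$, the number $t(\theta)\xi_\theta(x)$ is a continuously varying root of a fixed nonconstant polynomial, so it is constant. This contradicts Assumption 1.3.

*Property (P3).* Fix an interior $\theta$. By weighting the sets where $\xi_\theta$ is positive and negative, we obtain a positive $p$ with $p(\xi_\theta)=0$. By surjectivity, a small change in $p$ preserves this and makes $p(\nabla\xi_\theta)\ne0$. Near $\theta$, the zeros of $\vartheta\mapsto p(\xi_\vartheta)$ then form a manifold of dimension $k-1\ge1$. Pick another zero $\theta'$.

Since $\xi_\theta$ and $\xi_{\theta'}$ are independent, surjectivity gives two bounded functions dual to them. Adding small multiples of these to $p$ solves (P3) at every pair near $(\theta,\theta')$.

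*Step 2: Laws with two solutions.* Let $E$ be the space of bounded $p$ with $p(\xi_a)=p(\xi_b)=0$, and let $E_+$ be its nonempty open subset of positive functions. A list $p_1,\dots,p_J$ in $E_+$ defines a law by

$$\Pr(Z=j,\,X\in dx)\propto p_j(x)\,\nu(dx).$$

Both $\theta_a$ and $\theta_b$ satisfy the conditional restriction under this law. Up to the common normalizing constant,

$$\Gamma(\theta_i)=\sum_j\gamma_i(p_j),\qquad\gamma_i(p)=\frac{p(\nabla\xi_i)\,p(\nabla\xi_i)'}{p(\xi_i^2)},\qquad i=a,b.$$

By (P1), the map $p\mapsto p(\nabla\xi_i)$ sends $E$ onto $\mathbb R^k$. So $\det[p_1(\nabla\xi_i),\dots,p_k(\nabla\xi_i)]$ is a nonzero polynomial on $E^k$ for each $i$. Both polynomials are nonzero at some point of $E_+^k$. Call the resulting law $P^\circ$. It is locally identified at both $\theta_a$ and $\theta_b$, which proves claim 1.

Under $P^\circ$, the optimal instrument for $\theta_a$ has a root at $\theta_b$. Its Jacobian there is proportional to

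$$\sum_{j\le k}p_j(\nabla\xi_a)\,p_j(\nabla\xi_b)'/p_j(\xi_a^2).$$

This is a product of invertible matrices, so the root is regular.

*Step 3: The criterion cannot always tie.* Let $\mathcal S$ be the linear span of $\{(\gamma_a(p),\gamma_b(p)):p\in E_+\}$. We claim that $\mathcal S$ meets the open convex cone $\{(D_a,D_b):D_a\succ0\succ D_b\}$.

If not, the separation theorem gives positive semidefinite matrices $A_a,A_b$, not both zero, such that $\operatorname{tr}(A_a\gamma_a(p))=\operatorname{tr}(A_b\gamma_b(p))$ on $E_+$. Put $Q_i(p)=p(\nabla\xi_i)'A_i\,p(\nabla\xi_i)\ge0$. Then

$$Q_a(p)\,p(\xi_b^2)=Q_b(p)\,p(\xi_a^2).$$

This polynomial identity holds on an open subset of $E$, so it holds on all of $E$.

By (P2), the set of $p\in E$ with $p(\xi_a^2)>0>p(\xi_b^2)$ is nonempty and open. On this set the left side is nonpositive and the right side is nonnegative. Hence $Q_a$ and $Q_b$ vanish there, and therefore on $E$. By (P1), $A_a=A_b=0$, a contradiction.

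Each $\gamma_i$ is homogeneous of degree one. So a point of $\mathcal S$ in the cone is the difference between the sums for two finite lists in $E_+$. Append the list of $P^\circ$ to both. Before normalization, the two lists give positive definite matrices with

$$\Gamma^{(1)}(\theta_a)\succ\Gamma^{(2)}(\theta_a),\qquad\Gamma^{(1)}(\theta_b)\prec\Gamma^{(2)}(\theta_b).$$

The ratio $C(\theta_a,\Gamma(\theta_a)^{-1})/C(\theta_b,\Gamma(\theta_b)^{-1})$ is unaffected by normalization. By monotonicity and homogeneity it is strictly smaller for the first list than for the second. So it differs from one for at least one list. For that list, label the two points $\theta_0$ and $\theta_1$ so that

$$C(\theta_1,\Gamma(\theta_1)^{-1})<C(\theta_0,\Gamma(\theta_0)^{-1}).\tag{4}$$

*Step 4: Refuting $\theta_1$.* Start either from the list in (4) or from $P^\circ$ with $(\theta_0,\theta_1)=(\theta_a,\theta_b)$. By the rank condition, $\theta_0$ is the only solution of the conditional restriction in some open ball around it.

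For each $\theta\in\Theta$ outside this ball, Assumption 1.3 and surjectivity give a positive $\tilde p$ with $\tilde p(\xi_{\theta_0})=0\ne\tilde p(\xi_\theta)$. By compactness, finitely many functions $\tilde p_1,\dots,\tilde p_N$ serve for all such $\theta$. Append $\epsilon\tilde p_1,\dots,\epsilon\tilde p_N$ to the list. For every $\epsilon>0$ the new law is identified at $\theta_0$. The conditional laws of $X$ do not depend on $\epsilon$, and the probability of the new values of $Z$ tends to zero with $\epsilon$.

For claim 3, let $h$ equal $g(\cdot,\theta_1)/s(\cdot,\theta_1)$ on the old values of $Z$ and zero on the new ones. Then $(h,\theta_1)$ is a false regular pair. As $\epsilon\to0$, its variance tends to the old $\Gamma(\theta_1)^{-1}$, and the efficiency bound tends to the old $\Gamma(\theta_0)^{-1}$. By (4), $C$ fails for small $\epsilon$.

For claim 2, start from $P^\circ$. The regular root of $h^*$ at $\theta_1$ persists for small $\epsilon$. Under $P^\circ$ we also have $m(\cdot,\theta_1)=0$, so $d(\theta_1)=0$ and the Jacobian of $d$ at $\theta_1$ is $I$. This zero persists as well, and the Jacobian of $\theta-d(\theta)$ at the perturbed zero tends to $0$. The perturbed zero is therefore a locally attracting fixed point. ■

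### A.3. Proof of Corollary 1

Let $c_1=C(\theta_1,V(h_1,\theta_1))$ and $c_0=C(\theta_0,\Gamma_0^{-1})$, so that $c_1<c_0$. By the uniform law of large numbers and persistence, there are regular sample pairs whose criterion tends to $c_1$ in probability.

Let $\hat m(\theta)$, $\hat D(\theta)$ and $\hat\Omega(\theta)$ be the sample means of $b\xi_\theta$, $b\nabla\xi_\theta'$ and $bb'\xi_\theta^2$. Put $\hat\Gamma=\hat D'\hat\Omega^{-1}\hat D$. By the Cauchy–Schwarz inequality, every regular sample pair near $\theta_0$ has $\hat V^{-1}\preceq\hat\Gamma(\theta)$. The same inequality shows that the population value of $\hat\Gamma(\theta_0)$ is at most $\Gamma_0$.

Fix $t>0$. For small $\epsilon$ it follows that, with probability tending to one, $\hat V\succeq(1+t)^{-1}\Gamma_0^{-1}$ at every pair with $|\theta-\theta_0|\le\epsilon$. If $t$ and $\epsilon$ are small enough, the criterion at all these pairs exceeds $c_1+2\epsilon$. ■

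### A.4. Proof of Theorem 2

*Openness.* For $P,P'\in\mathcal M_L$ and $|f|\le F^2$, the Cauchy–Schwarz inequality gives

$$|\mathbb E_Pf-\mathbb E_{P'}f|\le(2L\|P-P'\|_1)^{1/2}.$$

A similar bound holds for $|f|\le F$. So, for bounded $h$, the moment function, its Jacobian and $\mathbb E[hh'\xi_\theta^2]$ are continuous in the law, uniformly in $\theta$. Openness follows from persistence.

*Small changes preserve identification.* Fix $P\in\mathcal M_L$. The rank condition, identification and compactness give $c>0$ such that

$$\mathbb E[m(Z,\theta)^2]\ge c|\theta-\theta_0|^2\quad\text{on }\Theta.$$

Also $m(z,\theta)^2\le\sqrt L\,|\theta-\theta_0|^2$. Suppose we change the conditional law of $X$ only on a set $A\subset\mathcal Z$ with $\lambda(A)\le c/(2\sqrt L)$, keeping (1). Then the displayed bound still holds with $c/2$. This implies both identification and the rank condition.

*Density.* Let $x_{ji}$ be the atoms of $\mu_j$. For $z$ near $z_j$, strict monotonicity lets us move the first coordinate of $x_{ji}$ to obtain a point $x_{ji}(z)$, continuous in $z$, with $\xi(x_{ji}(z),z;\theta_1)=0$.

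For $r>0$, replace each atom by $\nu$ conditioned on the ball of radius $r$ around $x_{ji}(z)$. For $r=0$, use the point mass at $x_{ji}(z)$. Next, multiply by a common factor the weights of those atoms with $\xi(x_{ji},z_j;\theta_0)>0$, choosing the factor so that $\xi_{\theta_0}$ has mean zero, and renormalize. This is possible near $(z,r)=(z_j,0)$ because $\xi_{\theta_0}$ takes both signs under $\mu_j$, and the factor tends to one there. Call the resulting law $\mu_{j,z}^r$.

Let $L$ exceed $\mathbb E_{\mu_j}F^4$ and $1/\mathbb E_{\mu_j}\xi_{\theta_0}^2$ for all $j$. On a neighborhood of $(z_j,0)$, the laws $\mu^r_{j,z}$ satisfy (1). By shrinking these neighborhoods, we can also keep their mean gradients at $\theta_1$ so close to $\mathbb E_{\mu_j}\nabla\xi_{\theta_1}$ that any averages of them, one for each $j$, are linearly independent.

Choose disjoint sets $A_j$ in the corresponding neighborhoods of the $z_j$, with positive but arbitrarily small $\lambda$-measure. Let $P_r$ have conditional law $\mu^r_{j,z}$ for $z\in A_j$ and agree with $P$ elsewhere. For small $r>0$, $P_r$ belongs to $\mathcal M_L$, and $\|P_r-P\|_1\le2\sum_j\lambda(A_j)$.

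Now hold the sets fixed and take $h=(1_{A_1},\dots,1_{A_k})'$. Under $P_0$, the pair $(h,\theta_1)$ is regular and has variance zero. As $r\to0$, the moment function, its Jacobian and $\mathbb E[hh'\xi_\theta^2]$ converge to their values under $P_0$ by bounded convergence. The convergence is uniform because these functions are uniformly Lipschitz in $\theta$. By persistence, $P_r$ has regular pairs with $\theta\to\theta_1$ and $V\to0$. This proves density.

*Failure of the criterion.* On $\mathcal M_L$ we have $\Gamma_0\preceq L^{3/2}I$, so $C(\theta_0,\Gamma_0^{-1})\ge L^{-3/2}C(\theta_0,I)$. On the other hand, $C(\theta,V)\le\operatorname{tr}V\cdot\max_\vartheta C(\vartheta,I)$. Taking $\epsilon$ small proves the last claim. ■

### A.5. Proofs of Lemmas 2–4

**Lemma 2.** Choose a finite subset of $\{\xi_{\theta_1}=0\}$ on which both hypotheses hold. The weight vectors on this subset that annihilate $\xi_{\theta_0}$ form a linear space. Because $\xi_{\theta_0}$ takes both signs, this space contains a strictly positive vector, so it is spanned by strictly positive probability vectors. By independence, $\mu\mapsto\mathbb E_\mu\nabla\xi_{\theta_1}$ maps the space onto $\mathbb R^k$. Hence $k$ of these probability vectors have independent images. ■

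**Lemma 3.** Choose points $x_1,\dots,x_l$ at which the gradients of $f$ at $\beta_0$ are independent. Then $t_i=f_\beta(x_i)-f_{\beta_0}(x_i)$ are local coordinates for $\beta$.

Suppose that $f_t-f_0=c(t)'\nabla_tf_t$ for all small $t$. Evaluating at the points $x_i$ gives $c(t)=t$. For each $x$, the function $f_t(x)-f_0(x)$ then satisfies Euler's equation of degree one. Being differentiable at zero, it is linear in $t$. So $f_\beta-f_{\beta_0}$ lies in the span of the derivatives at $\beta_0$ for all nearby $\beta$, and by analyticity for all $\beta$. This is the first alternative.

Otherwise $f_\beta-f_{\beta_0}$ and the $l$ derivatives of $f_\beta$ are independent for some $\beta$, and hence for an open dense set of $\beta$. Choose $\beta_1$ in this set, near $\beta_0$, with $t_1>0>t_2$. Put $\theta_1=(\beta_1,\gamma_0)$. On the set $\xi_{\theta_1}=0$ we have

$$\xi_{\theta_0}=f_{\beta_1}-f_{\beta_0},\qquad-\nabla\xi_{\theta_1}=(\nabla f_{\beta_1},w).$$

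The proof of Lemma 2 gives laws of $x$ under which $\xi_{\theta_0}$ has mean zero and positive variance, and whose means of $\nabla f_{\beta_1}$ span $\mathbb R^l$. Each can be paired with any value of $w$. Differences between values of $w$ span the remaining coordinates, so the resulting mean gradients span $\mathbb R^k$. ■

**Lemma 4.** Put $\tau=\sigma^2p^2/2$ and $U(\delta,\tau)=\mathbb E\Lambda(\delta+\sqrt{2\tau}N)$. This function is smooth on $\tau\ge0$ and satisfies $U_\tau=U_{\delta\delta}$. Let $\delta(y,\tau)$ solve $U=y$, so that $\xi=\delta(y,\tau)-\alpha+\beta p$. With $\kappa=-U_{\delta\delta}/U_\delta$, implicit differentiation gives

$$\delta_\tau=\kappa,\qquad\delta_{\tau\tau}=\kappa_{\delta\delta}-\kappa\kappa_\delta.$$

At $\tau=0$ we have $\kappa=\tanh(\delta/2)$ and $\delta_{\tau\tau}=-\kappa(1-\kappa^2)$. The function $U_\delta$ is a convolution of symmetric, strictly unimodal densities, so $\kappa$ always has the sign of $\delta$. This in turn is the sign of $y-1/2$.

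On the set $\xi_{\theta_1}=0$ we have $\delta(y,\tau_1)=\alpha_0-\beta_0p$ and $\xi_{\theta_0}=\delta(y,\tau_0)-\delta(y,\tau_1)$. So $\xi_{\theta_0}$ changes sign at $p=\alpha_0/\beta_0$.

Write $\kappa_p=\kappa(\alpha_0-\beta_0p,\tau_1)$, which tends to $\kappa_0=\tanh(\alpha_0/2)\in(0,1)$ as $p\to0$. Put $a=(\sigma_0^2-\sigma_1^2)/2$. On the same set,

$$\nabla\xi_{\theta_1}=(-1,\;p,\;\sigma_1p^2\kappa_p)',\qquad\xi_{\theta_0}=ap^2\kappa_p-\tfrac12a^2\kappa_0(1-\kappa_0^2)p^4+o(p^4).$$

The span of these four functions contains functions of exact orders $1,p,p^2,p^4$ as $p\to0$. They are therefore independent, and Lemma 2 applies. ■

### A.6. Proof of Theorem 3

We use $\hat m,\hat D,\hat\Omega,\hat\Gamma$ from A.3, and write $\Delta=\theta-\theta_0$ and $\zeta_n=\sqrt n\,\hat m(\theta_0)$. Then $\zeta_n\xrightarrow{d}\mathcal N(0,I)$.

Choose $r_0$ so small that, with probability tending to one, $\hat\Omega\succeq I/4$ and $\hat\Gamma^{-1}$ is bounded on $|\Delta|\le r_0$. The matrices $\hat D,\hat\Omega$ and their derivatives are uniformly $O_p(1)$ there.

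Let $e(\theta)=\hat m(\theta)-\hat D(\theta)\Delta$. By Taylor's theorem, there is a constant $K$ such that $|e|\le n^{-1/2}|\zeta_n|+K|\Delta|^2$ with probability tending to one. Uniformly on any shrinking ball around $\theta_0$,

$$e=n^{-1/2}\zeta_n-\tfrac12H(\Delta)+o_p(|\Delta|^2).\tag{5}$$

Normalize a regular sample pair so that $\eta'\hat D=I$. Then $\Delta=-\eta'e$ and $\hat{\mathcal L}=\operatorname{tr}(\eta'\hat\Omega\eta)$. Hence every regular sample pair with $|\Delta|\le r_0$ satisfies

$$|\Delta|\le2\hat{\mathcal L}^{1/2}\big(n^{-1/2}|\zeta_n|+K|\Delta|^2\big).\tag{6}$$

From here on, $d$ and $\rho$ denote the sample quantities

$$d=\hat\Gamma^{-1}\hat D'\hat\Omega^{-1}\hat m,\qquad\rho=\min_v|\hat\Omega^{-1/2}(\hat m-\hat Dv)|.$$

The proof of Lemma 1 applies in $\mathbb R^J$. Where $\rho>0$, the least value of $\hat{\mathcal L}$ at $\theta$ is

$$\ell(\theta)=\operatorname{tr}\hat\Gamma^{-1}+|d|^2/\rho^2.$$

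It is attained by a unique normalized $\eta(\theta)$, which is continuous in $\theta$. Substituting $\hat m=\hat D\Delta+e$ gives, uniformly on shrinking balls,

$$d=\Delta+(D'D)^{-1}D'e+o_p(|e|),\qquad\rho=|Me|+o_p(|e|).\tag{7}$$

Along a descent path, $\hat{\mathcal L}$ is at most its starting value, which is $o_p(\sqrt n)$. At $|\Delta|=n^{-1/4}$ the right side of (6) is then $o_p(n^{-1/4})$. So, with probability tending to one, no descent path touches this sphere.

**Part 2.** Outside the sphere, the first term on the right of (6) is at most $|\Delta|/2$. Therefore $|\Delta|\ge(4K)^{-1}\hat{\mathcal L}^{-1/2}$ whenever $|\Delta|\le r_0$.

**Part 1.** Inside the sphere, (6) gives $\Delta=o_p(n^{-1/4})$. By (5) and (7), $d=o_p(n^{-1/4})$ and $\sqrt n\rho=|M\zeta_n|+o_p(1)$. Since $J>k$, the quantity $\sqrt n\rho$ is bounded and bounded away from zero in probability.

For fixed $\theta$, the normalized problem in $\eta$ is strictly convex. A local minimizer therefore has $\hat\eta=\eta(\hat\theta)$ after normalization, and $\hat\theta$ is a local minimizer of $\ell$.

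The Jacobian of $d$ is $I+O_p(|\hat m|)=I+o_p(1)$. The envelope theorem and the identity $\hat D'\hat\Omega^{-1}(\hat m-\hat Dd)=0$ give $|\nabla\rho^2|=O_p(\rho|d|+\rho^2)$. Differentiating $\ell$ at $\hat\theta$ in the direction $d$, we obtain

$$0=O_p(|d|)+\frac{|d|^2}{\rho^2}\Big\{2+o_p(1)+O_p\big(|d|^2/\rho+|d|\big)\Big\}.$$

The braces equal $2+o_p(1)$, so $|d|=O_p(\rho^2)=O_p(1/n)$. Now (5) and (7) give

$$\sqrt n\,\Delta=-(D'D)^{-1}D'\zeta_n+o_p(1).$$

Also $\hat V=\hat\Gamma^{-1}+dd'/\rho^2\xrightarrow{p}(D'D)^{-1}$.

**Part 3.** Take a unit vector $u$ with $q(u)\ne0$ and set $\Delta=n^{-1/8}u$. By (5) and (7),

$$|d|=n^{-1/8}(1+o_p(1)),\qquad\rho=\tfrac12n^{-1/4}|q(u)|(1+o_p(1)).$$

The pair $(\eta(\theta),\theta)$ is regular and has $\hat{\mathcal L}=O_p(n^{1/4})=o_p(\sqrt n)$. ■

### A.7. Proof of Theorem 4

Write $\Delta=n^{-1/4}tu$ with $|u|=1$ and $0\le t\le n^{1/4}r_n$. By (5) and (7), uniformly in $t$ and $u$,

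$$n^{1/4}|d|=t+o_p(1+t),\qquad\sqrt n\,\rho=|M\zeta_n-\tfrac12t^2q(u)|+o_p(1+t^2).\tag{8}$$

By an almost sure representation, we may assume that $M\zeta_n\to\zeta\ne0$ and that the $o_p$ terms are $o$ terms.

Let $T$ denote the claimed limit, and define

$$\Phi(t,u)=\frac{|\zeta-\frac12t^2q(u)|^2}{t^2}=\frac{|\zeta|^2}{t^2}+\frac{t^2|q(u)|^2}{4}-\zeta'q(u).$$

Then $\Phi(t,u)\ge|\zeta||q(u)|-\zeta'q(u)$. If $q(u)\ne0$, equality holds at $t^2=2|\zeta|/|q(u)|$.

*Upper bound.* Fix $R>0$ and define $t(u)$ by

$$t(u)^2=\min\{2|\zeta|/|q(u)|,\;R^2\}.$$

This function is continuous and positive on the unit sphere, so every path in the definition of $B_n$ crosses the surface $t=t(u)$. On this surface, $\Phi\le\max\{T,4|\zeta|^2/R^2\}$.

At a crossing, $d\ne0$ for large $n$, so regularity forces $\rho>0$. By (8),

$$\frac{\sqrt n}{\hat{\mathcal L}}\le\frac{\sqrt n\,\rho^2}{|d|^2}=\Phi+o(1).$$

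Letting $n\to\infty$ and then $R\to\infty$ gives $\limsup\sqrt n/B_n\le T$.

*Lower bound.* There is nothing to prove if $T=0$. Otherwise let $u$ attain $T$. Then $q(u)\ne0$ and $\zeta$ is not a nonnegative multiple of $q(u)$. So, for some $c>0$ and all $t\ge0$,

$$|\zeta-\tfrac12t^2q(u)|\ge c(1+t^2).$$

By (8), $\rho>0$ on the whole segment from $\theta_0$ to $\theta_0+r_nu$ for large $n$. The pairs $(\eta(\theta),\theta)$ on this segment form an admissible path. Uniformly along it,

$$\frac{\ell(\theta)}{\sqrt n}=\frac{t^2}{|\zeta-\frac12t^2q(u)|^2}+o(1)\le\frac1T+o(1).$$

Thus $\liminf\sqrt n/B_n\ge T$.

Finally, suppose $J\ge k+2$ and $q(u)\ne0$ for some fixed $u$. The Gaussian vector $\zeta$ then has rank at least two and is almost surely not parallel to $q(u)$. Hence $T>0$ almost surely. ■
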